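\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Secure Deterministic Identification and Key Generation with Feedback
and Sensing When Only the Marginal Channels Are Known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noiseless feedback allows an encoder without local randomness to convey doubly
exponentially many identities and to hide them from a wiretapper. The known
secrecy guarantees rest on the joint law of the receiver's and the wiretapper's
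outputs, which the legitimate terminals cannot measure.

We remove this assumption for finite state-dependent channels. Only the state
distribution and the two marginal channels, given input and state, are known.
The wiretapper may also observe noise that is independent of input and state.
Within frames of unknown finite length, the dependence between the two
observations is chosen by an adversary who knows everything about earlier frames.

We prove that the secret-key capacity of deterministic encoders is the largest
\emph{unique information} that the legitimate output holds about the sensed
state. We also determine the key capacity of randomized encoders, and both
results have strong converses. If this unique information is positive, secure
deterministic identification attains the non-secure capacity. If it is zero and
distinct inputs give distinct wiretapper distributions, secure deterministic
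identification is impossible. For wiretappers that see the channel input, we
obtain the secrecy capacity for message transmission as well.

The main tool is a seedless extractor that selects an output through a hidden
pointer. For a fixed frame length it yields a key bit with leakage
$O(n^{-1/2})$. No deterministic encoder improves this order when the main
channel has positive transition probabilities.
\end{abstract}

\section{Introduction}

In identification (ID), the receiver tests whether one particular message was
sent. Ahlswede and Dueck showed that randomized encoders can then handle doubly
exponentially many messages~\cite{AD1}, and that noiseless feedback gives
deterministic encoders the same growth~\cite{AD2}. Ahlswede and Zhang found that
secrecy costs no ID rate once the secrecy capacity is positive~\cite{AZ}.
Ahlswede and Cai treated wiretap channels with private feedback~\cite{AC}.

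Gholamian, Zhao, Deppe, Boche, and Schaefer~\cite{GZ} recently considered a
sensing device that has no random number generator. It sends $X$, receives the
legitimate output $Y$ by feedback, and estimates the channel state $S$. They
proved that it attains the full ID capacity securely if $H(Y|Z,X=x)>0$ for some
admissible input $x$, where $Z$ is the wiretapper's output.

As they point out, this condition involves the joint law of $Y$ and $Z$. So do
the feedback gains in~\cite{AC,GBP,BPS}. Classical wiretap coding needs only the
marginal channels~\cite{Wyner,CK}. The difference matters. A designer can bound
the quality of the wiretapper's channel from distance or shielding, but cannot
measure how her noise is related to the receiver's. An observation that says
nothing about the input or the state may still reveal the receiver's noise, and
with it a key extracted from that noise.

We therefore ask how much secrecy feedback provides when only the marginals are
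known. We allow arbitrary dependence within frames of finite length, adapted to
the complete past, and we prove the following for finite alphabets.
\begin{itemize}
\item The key capacity of deterministic encoders is
$\max_x UI(S;Y\setminus Z\mid X=x)$, where $UI$ is the unique information of
Bertschinger, Rauh, Olbrich, Jost, and Ay~\cite{BROJA}. For randomized encoders
it is $\max_{P_X}UI(X,S;Y\setminus Z)$.
\item Secure deterministic ID attains the non-secure capacity if the first
quantity is positive. If it vanishes and distinct inputs give distinct
wiretapper distributions, the capacity is zero. For randomized encoders the
corresponding dichotomy holds for every channel.
\item For a fixed frame length, the least leakage of a deterministically
generated key bit is $\Theta(n^{-1/2})$, provided that the first quantity and
all main-channel transition probabilities are positive.
\item If the wiretapper sees the input, the secrecy capacity for transmission
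has a single-letter formula, and local randomness does not increase it.
\end{itemize}
These results give sensing a new role. In~\cite{GZ} it restricts the input
alphabet. Here, an advantage in sensing the state is exactly what allows a
deterministic encoder to generate a key.

The main obstacle is privacy amplification. A deterministic encoder has no seed,
and the adversary can adapt to a fixed hash function. Suppose, for example, that
each output contains a fair noise bit and that the key is the parity of all
output bits. Handing the key itself to the wiretapper at the last step is then
consistent with the marginals. We overcome this by letting one part of the
output point to the place where a bit is read. The adversary knows this place
and can leak the bit there, but cannot tell the wiretapper where to look.

Unique information is known to bound the one-way secret-key rate of an i.i.d.\
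source from above~\cite{BOJR}, with equality in a Gaussian setting~\cite{SGP}.
Its relation to two-way rates is studied in~\cite{RBOJ}. These works concern
public discussion and a fixed memoryless joint law. Adaptive attacks on fixed
hash functions go back to Santha and Vazirani~\cite{SV}. Arnon-Friedman and
Ta-Shma~\cite{AT} proved an $\Omega(1/n)$ leakage bound in a different,
non-signalling model. Our attack acts on martingale increments, as do theirs and
that of Cleve and Impagliazzo~\cite{CI}. Reading at a secret position is familiar
from Maurer's randomized cipher~\cite{Maurer}, where the position is a
pre-shared key. We also use von Neumann's unbiasing rule~\cite{vN}, the extractor
of~\cite{GUV}, and the exponential race behind the strong functional
representation lemma~\cite{LEG}.

Section II gives the model and the results. Sections III and IV prove the direct
and converse parts for keys and ID. Section V treats the optimal leakage and
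message transmission, and Section VI concludes.

\section{System Models and Main Results}

The alphabets $\mathcal X,\mathcal S,\mathcal Y,\mathcal Z$ are finite,
$|\mathcal Y|\ge2$, and logarithms are binary. Each state $S_t$ has a law $P_S$
of full support and is independent of the message, the past, and $X_t$. The
receiver observes $Y_t\sim W_S(\cdot|X_t,S_t)$, which is fed back without noise
before time $t+1$. The wiretapper's marginal channel is $V_S(z|x,s)$. The
state-averaged channels are $W(y|x)$ and $V(z|x)$.

As in~\cite{GZ}, all inputs lie in the set $\mathcal X_D\ne\emptyset$ of symbols
$x$ for which the best estimate of $S$ from $(x,Y)$ has expected distortion at
most $D$. We abbreviate $A_t=(X_t,S_t)$.

\begin{definition}\label{def:tap}
Divide time into frames of $k$ channel uses; the last frame may be shorter. The
\emph{history} $h$ before a frame consists of all inputs, states, outputs, and
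wiretapper observations of the earlier frames. In frame $b$, with input--state
block $a$ and output block $y$, a \emph{$k$-wiretapper} observes a pair
$(Z^k,\Lambda)$ drawn from a kernel $\kappa_b(\cdot|h,a,y)$. The kernels are
arbitrary, subject to
\begin{equation}\label{eq:marg}
\sum_{y}W_S^k(y|a)\,\kappa_b(\cdot|h,a,y)=V_S^k(\cdot|a)\otimes\nu_b
\qquad\text{for all }h,a,
\end{equation}
where $\nu_b$ is a fixed probability measure on a Euclidean space. Her complete
observation is denoted by $E$.
\end{definition}

The kernels may depend on the code and on variables that the wiretapper does not
see. The component $\Lambda$ says nothing about inputs or states, and it is
useless against codes without feedback. It lets the definition cover every
observation whose marginal channel is a degraded version of $V_S^k$, since such
an observation can be realized as a function of $(Z^k,\Lambda)$. Summing out the
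outputs from last to first shows that every $1$-wiretapper is a $k$-wiretapper.

\begin{definition}
A \emph{deterministic strategy} consists of maps
$f^t:\mathcal Y^{t-1}\to\mathcal X_D$, $t=1,\dots,n$. A \emph{randomized
strategy} may also use private randomness.
\begin{enumerate}
\item A \emph{key code} is a strategy together with a function
$K=K(Y^n)\in\mathcal K$, which both terminals can compute. Its rate is
$\frac1n\log|\mathcal K|$, and its leakage is
$\TV{P_{K,E}-\Unif(\mathcal K)\otimes P_E}$.
\item An \emph{ID code} consists of strategies $f_i$ and sets
$\mathcal D_i\subseteq\mathcal Y^n$, $i=1,\dots,N$. Its rate is
$\frac1n\log\log N$. Its error is the largest of $P_{Y^n|i}(\mathcal D_i^c)$ and
$P_{Y^n|i}(\mathcal D_j)$ over $i\ne j$. Its leakage is
$\max_{i,j}\TV{P_{E|i}-P_{E|j}}$.
\item A \emph{transmission code} is an ID code with disjoint sets
$\mathcal D_i$. Its rate is $\frac1n\log N$.
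\end{enumerate}
A rate $R$ is achievable if some sequence of codes has asymptotic rate at least
$R$, vanishing error, and, for every fixed $k$, leakage that vanishes uniformly
over all $k$-wiretappers. The capacities $C_{\mathrm K}$, $C_{\mathrm{SID}}$, and
$C_{\mathrm T}$ are the suprema of zero and the achievable rates. Superscripts
$d$ and $r$ indicate deterministic and randomized strategies.
\end{definition}

In particular, the code does not know $k$. Without the leakage constraint, the ID
capacities are
\begin{equation}\label{eq:AD}
C_{\mathrm{ID}}^d=\max_{x\in\mathcal X_D}H(W(\cdot|x)),\qquad
C_{\mathrm{ID}}^r=\max_P H(PW)
\end{equation}
if $W$ has positive Shannon capacity on $\mathcal X_D$, and both are zero
otherwise~\cite{AD2}. Here and below, $P$ is a distribution on $\mathcal X_D$.

A \emph{coupling} is a channel $Q(y,z|x,s)$ with marginals $W_S$ and $V_S$. For
$(X,S)\sim P\otimes P_S$, the unique information~\cite{BROJA} is
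\[
U(P):=UI(X,S;Y\setminus Z)=\min_{\text{couplings }Q}I_Q(X,S;Y|Z).
\]
If $P$ is concentrated on $x$, we write $U(x)=\min_QI_Q(S;Y|Z,X=x)$. Put
\[
U^d:=\max_{x\in\mathcal X_D}U(x),\qquad U^r:=\max_PU(P).
\]
Conditional mutual information vanishes exactly for Markov chains. Hence
$U(x)=0$ if and only if there is a channel $G_x$ with
\begin{equation}\label{eq:garble}
W_S(y|x,s)=\sum_zV_S(z|x,s)\,G_x(y|z)\qquad\text{for all }s,y.
\end{equation}
Likewise, $U^r=0$ if and only if one channel $G$ serves all $x\in\mathcal X_D$.
By Blackwell's theorem~\cite{Blackwell}, $U(x)>0$ means that, under input $x$,
some decision problem about the state is solved strictly better from $Y$ than
from $Z$.

\begin{theorem}\label{thm:key}
For every finite channel,
\[
C_{\mathrm K}^d=U^d\qquad\text{and}\qquad C_{\mathrm K}^r=U^r.
\]
In both cases, for every $R$ above capacity there are a $k$ and a $k$-wiretapper
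against which the leakage of key codes of rate at least $R$ tends to one.
\end{theorem}

\begin{theorem}\label{thm:id}
The secure ID capacities satisfy the following.
\begin{enumerate}
\item[(a)] If $U^d>0$, then $C_{\mathrm{SID}}^d=C_{\mathrm{ID}}^d$.
\item[(b)] The same holds if $V(\cdot|x)=V(\cdot|x')$ and
$W(\cdot|x)\ne W(\cdot|x')$ for some $x,x'\in\mathcal X_D$.
\item[(c)] If $U^d=0$ and the distributions $V(\cdot|x)$, $x\in\mathcal X_D$,
are distinct, then $C_{\mathrm{SID}}^d=0$.
\item[(d)] If $U^r>0$, then $C_{\mathrm{SID}}^r=C_{\mathrm{ID}}^r$. Otherwise
$C_{\mathrm{SID}}^r=0$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) determine $C_{\mathrm{SID}}^d$ whenever no two admissible inputs
have the same averaged output law at both receivers.

\begin{theorem}\label{thm:sqrt}
Fix $k$. Let $\varepsilon_k(n)$ be the least worst-case leakage, over
$k$-wiretappers, of a deterministic key code of length $n$ with $|\mathcal K|=2$.
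\begin{enumerate}
\item[(a)] If $U^d>0$, then $\varepsilon_k(n)=O(n^{-1/2})$.
\item[(b)] If $W_S(y|x,s)\ge w>0$ for all $y,s$ and $x\in\mathcal X_D$, then
$\varepsilon_k(n)\ge w/(24\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:msg}
Suppose that $Z$ determines $X$, that is, the distributions $V(\cdot|x)$,
$x\in\mathcal X_D$, have disjoint supports. Then
\[
C_{\mathrm T}^d=C_{\mathrm T}^r
=\max_P\min\Bigl\{I(P,W),\ \sum_xP(x)U(x)\Bigr\},
\]
where $I(P,W)$ is the mutual information across $W$ with input law $P$.
\end{theorem}

\begin{remark}
A known memoryless joint law is a special case. Keep $\mathcal X_D$ and enlarge
the state until $(Y,Z)$ is a function of $(X,S)$. The coupling is then unique,
$\Lambda$ is independent of everything else, and $U(x)=H(Y|Z,X=x)$.
Theorem~\ref{thm:id}(a) thus contains the achievability theorem of~\cite{GZ}.
\end{remark}

\begin{remark}
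Let $X$ be binary with both inputs admissible, and let $S$ be a fair bit. Both
receivers see $X$. The legitimate receiver also sees $S$ flipped with probability
$p\in(0,1/2)$, while the wiretapper sees $S$ erased with probability $\alpha$.

Given an erasure and either value of $S$, any coupling has flip probability at
most $p/\alpha$. If $\alpha>2p$, the minimum is attained by placing all flips
under erasures. If $\alpha\le2p$, the flip probability under erasures can be made
$1/2$. With $h_2$ the binary entropy,
\[
C_{\mathrm K}^d=C_{\mathrm T}^d=
\begin{cases}\alpha\bigl(1-h_2(p/\alpha)\bigr),&\alpha>2p,\\0,&\alpha\le2p,\end{cases}
\qquad
C_{\mathrm{SID}}^d=\begin{cases}1,&\alpha>2p,\\0,&\alpha\le2p.\end{cases}
\]
The classical secrecy capacity is zero for every $\alpha$. If independent noises
could be assumed, the criterion of~\cite{GZ} would give ID capacity one for
every $\alpha$.
\end{remark}

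\section{Direct Part (Achievability) of Theorems~\ref{thm:key} and~\ref{thm:id}}

Fix $P$ with $U(P)>0$, and let the inputs be i.i.d.\ with law $P$. For a
deterministic encoder, $P$ is a point mass. A \emph{window} is a union of
consecutive frames. Applying~\eqref{eq:marg} frame by frame shows that, given
any history before a window of length $m$, the variables of the window satisfy
\begin{equation}\label{eq:window}
(A^m,Y^m)\sim P_{AY}^{\,m},\qquad (A^m,Z^m,\Lambda)\sim P_{AZ}^{\,m}\otimes\nu .
\end{equation}
Here $\Lambda$ collects the noise components of the window, and $\nu$ is the
product of their laws. Thus the outputs of a window are independent of the
history, and so is its observation. The two together need not be.

In the three lemmas below, probabilities are conditional on an arbitrary history
before the windows under discussion, and $E$ denotes the observation of these
windows only.

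\paragraph*{Phase I: Entropy from Unique Information}

\begin{lemma}\label{lem:entropy}
For $0<R<U(P)$ there is $c>0$ such that, for all large $m$ and every joint law
satisfying~\eqref{eq:window},
\[
\Pr\bigl\{P_{Y^m|E}(Y^m|E)>2^{-mR}\bigr\}\le2^{-cm}.
\]
\end{lemma}

\begin{proof}
Choose $R<R'<U(P)$. By compactness and continuity, there is $\eta>0$ such that
$I_Q(A;Y|Z)\ge R'$ for every distribution $Q$ whose $AY$- and $AZ$-marginals are
within $\eta$ of $P_{AY}$ and $P_{AZ}$. By~\eqref{eq:window}, the joint type of
$(A^m,Y^m,Z^m)$ has such marginals except with exponentially small probability.

Fix such a type $Q$ and a value $e=(z,\lambda)$ of $E$. Call $y$ \emph{heavy} if
$P_{Y^m|E}(y|e)>2^{-mR}$. There are at most $2^{mR}$ heavy sequences. For each of
them, at most $2^{mH_Q(A|Y,Z)}$ sequences $a$ give $(a,y,z)$ the type $Q$.
By~\eqref{eq:window}, each such $a$ satisfies
\[
P_{A^m|E}(a|e)=P_{A|Z}^{\,m}(a|z)\le2^{-mH_Q(A|Z)}.
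\]
Hence the probability that $Y^m$ is heavy and the type is $Q$ is at most
$2^{m(R-I_Q(A;Y|Z))}\le2^{-m(R'-R)}$. There are only polynomially many types.
\end{proof}

\paragraph*{Phase II: Secret Coins from a Hidden Pointer}

For a function $J$ of the outputs of a window, let
\[
\col(J):=\EE\sum_j\Pr\{J=j|E\}^2 .
\]
A $\{-1,1\}$-valued function $B$ of the outputs of a window is a
\emph{$\delta$-coin} if $\|\EE[B|E]\|_2\le\delta$ for every $k$-wiretapper and
every history.

Suppose that a first window produces a \emph{pointer} $J\in\{1,\dots,L\}$. We
follow it by $L+r$ windows of length at least two, called \emph{slots}. Fix an
order on $\mathcal Y$. Let $\xi_j$ be $1$, $-1$, or $0$ according as the first
output of slot $j$ is larger than, smaller than, or equal to the second. The
$\xi_j$ are i.i.d.\ with mean zero. Moreover, $q:=\Pr\{\xi_j=0\}<1$, because
$H(Y)\ge U(P)>0$. Let $B$ be the first nonzero term of
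$\xi_J,\xi_{J+1},\dots,\xi_{L+r}$, and put $B=1$ if there is none.

\begin{lemma}\label{lem:pointer}
We have
\[
\|\EE[B|E]\|_2\le\frac{\sqrt{\col(J)}}{1-\sqrt q}+q^{r/2}.
\]
\end{lemma}

\begin{proof}
Let $E_0$ be the observation of the first window and $E_j$ that of slot $j$. Let
$\mathcal G_j=\sigma(E_0,\dots,E_j)$, and let $\mathcal F_j$ be generated by the
full history through slot $j$. By~\eqref{eq:window}, each of the sequences
$(E_l)_{l>j}$ and $(\xi_l)_{l>j}$ is independent of $\mathcal F_j$.

For $i\le j$, let $N_{ij}$ be the indicator of
$\{J=i,\ \xi_i=\dots=\xi_{j-1}=0\}$. Then $N_j=\sum_{i\le j}N_{ij}$ is
$\mathcal F_{j-1}$-measurable. The difference $B-\sum_jN_j\xi_j$ is the indicator
of an event of probability at most $q^r$, which accounts for the term $q^{r/2}$.

Since later observations are independent of $\mathcal F_j$,
\[
\mu_j:=\EE[N_j\xi_j|E]=\EE[N_j\xi_j|\mathcal G_j].
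\]
Since $\EE[N_j\xi_j|\mathcal F_{j-1}]=0$, we also have
$\EE[\mu_j|\mathcal G_{j-1}]=0$. The $\mu_j$ are therefore orthogonal.

Put $p_i=\Pr\{J=i|E_0\}$, which equals $\Pr\{J=i|\mathcal G_j\}$. Then
$0\le\EE[N_{ij}|\mathcal G_j]\le p_i$ and $\EE[N_{ij}|E_0]=p_iq^{j-i}$, so
\[
\EE\bigl[\,\EE[N_{ij}|\mathcal G_j]^2\bigm|E_0\bigr]\le p_i^2q^{j-i}.
\]
As $|\mu_j|\le\sum_{i\le j}\EE[N_{ij}|\mathcal G_j]$, Minkowski's inequality and
Young's convolution inequality give
\[
\sum_j\EE[\mu_j^2|E_0]\le\sum_j\Bigl(\sum_{i\le j}p_iq^{(j-i)/2}\Bigr)^2
\le\frac{\sum_ip_i^2}{(1-\sqrt q)^2}.
\]
Taking expectations and using orthogonality proves the lemma.
\end{proof}

\begin{lemma}\label{lem:compose}
The string $B^\ell$ of $\ell$ $\delta$-coins from consecutive windows satisfies
\[
\col(B^\ell)\le2^{-\ell}(1+\delta^2)^\ell,\qquad
\TV{P_{B^\ell,E}-\Unif\otimes P_E}\le\tfrac12\sqrt{(1+\delta^2)^\ell-1}.
\]
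\end{lemma}

\begin{proof}
Write $E=(E',E'')$, where $E''$ belongs to the last window and is independent of
the history before that window. With $\beta_u=\EE[B_\ell|B^{\ell-1}=u,E',E'']$,
\[
\Pr\{B^{\ell-1}=u,\,B_\ell=\pm1|E\}=\Pr\{B^{\ell-1}=u|E'\}\,\frac{1\pm\beta_u}2 .
\]
The two squares sum to $\Pr\{B^{\ell-1}=u|E'\}^2(1+\beta_u^2)/2$. The pair
$(B^{\ell-1},E')$ is a function of the history before the last window. By
Jensen's inequality and the definition of a coin, the average of $\beta_u^2$
over $E''$ is thus at most $\delta^2$. The first bound follows by induction. By
the Cauchy--Schwarz inequality, the total variation distance is at most
$\frac12(2^\ell\col(B^\ell)-1)^{1/2}$.
\end{proof}

Choose $m=m(n)\sim\log n/(2\log|\mathcal Y|)$ so that every fixed $k$ divides $m$
for large $n$. For this, round down to a multiple of a slowly growing factorial.
For large $n$, every interval between two multiples of $m$ is then a window.

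Use the entire output $Y^m$ of a window as the pointer, with $L=|\mathcal Y|^m$,
$r=m$, and slots of length $m$. By Lemma~\ref{lem:entropy},
\[
\col(Y^m)=\EE\,P_{Y^m|E}(Y^m|E)\le2^{-mR}+2^{-cm}.
\]
Lemma~\ref{lem:pointer} now gives a $\delta$-coin with $\delta\le n^{-c'}$ for
some $c'>0$. It occupies $m(1+|\mathcal Y|^m+m)=n^{1/2+o(1)}$ channel uses. We
call it the \emph{basic coin}. Lemma~\ref{lem:compose} yields the property that
we need:
\begin{quote}
$(\ast)$\quad Given any history, a string of $O(\log n)$ basic coins and the
observation of their windows are within $o(1)$ in total variation of a uniform
string and an independent observation of fixed law.
\end{quote}

\paragraph*{Phase III: Key Extraction}

We use the following result~\cite{GUV}. For each constant $\rho>0$, all integers
$M\ge t\ge1$, and all $\epsilon>0$, there is an explicit map $\operatorname{Ext}$
with an $M$-bit input, a seed of $O(\log(M/\epsilon))$ bits, and at least
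$(1-\rho)t$ output bits. Its output is $\epsilon$-close to uniform whenever no
input value has probability above $2^{-t}$ and the seed is uniform and
independent of the input.

Let $n'$ be the largest multiple of $m$ not exceeding $n-n^{2/3}$, and fix
$0<R<U(P)$. The first $n'$ uses form the source window, with observation $E'$.
They are followed by $\ell=O(\log n)$ basic coins. The key is
\[
K=\operatorname{Ext}(Y^{n'},B^\ell),\qquad\text{with }t=\lfloor n'R\rfloor-1,\quad\epsilon=1/n .
\]
The remaining uses again have i.i.d.\ inputs, so their observation is
independent of everything before.

By $(\ast)$, we may replace $B^\ell$ by an independent uniform seed at a cost of
$o(1)$, after which only $E'$ is relevant. Let $\omega(e)$ be the probability of
the heavy sequences given $E'=e$. If $\omega(e)\le1/2$, removing them and
renormalizing changes the conditional law by $\omega(e)$ and leaves no
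probability above $2^{-t}$. Otherwise, we bound the distance by
$1\le2\omega(e)$. The leakage is therefore at most
$o(1)+2\,\EE\,\omega(E')+1/n$, which vanishes by Lemma~\ref{lem:entropy}.
Letting $R\uparrow U(P)$ and $\rho\downarrow0$ proves the direct part of
Theorem~\ref{thm:key}.

\paragraph*{Identification Code}

We combine the basic coin with the encrypted-tag construction of~\cite{AC,GZ}.
We may assume that the relevant capacity in~\eqref{eq:AD} is positive. Choose
$0<R<R'$ below it, and let $N=\lceil2^{2^{nR}}\rceil$ and
$\ell=\lceil\log n\rceil$.

In the first $n'$ uses, the encoder sends the input symbol, or samples the input
law, that attains~\eqref{eq:AD}. Identity $i$ has a tag
$T_i(Y^{n'})\in\{0,1\}^\ell$. In cases (a) and (d), the terminals next generate
$\ell$ basic coins, using an input symbol or law with positive unique
information, and read them as bits. The encoder then sends
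$\hat T=T_i(Y^{n'})\oplus B^\ell$ with an ordinary block code of length
$O(\log n)$ and vanishing maximal error. In case (b), it instead sends the
unencrypted tag with such a code over $\{x,x'\}$. A fixed symbol fills the
remaining uses. The receiver accepts $j$ if the recovered tag equals
$T_j(Y^{n'})$.

\paragraph*{Reliability Analysis}

The set $\mathcal L=\{y:P_{Y^{n'}}(y)\le2^{-n'R'}\}$ has probability $1-o(1)$,
and $\sum_{y\in\mathcal L}P_{Y^{n'}}(y)^2\le2^{-n'R'}$. Draw all values $T_i(y)$
independently and uniformly. For $i\ne j$, Hoeffding's inequality gives
\[
\Pr\Bigl\{\sum_{y\in\mathcal L}P_{Y^{n'}}(y)\,\ind\{T_i(y)=T_j(y)\}>\frac2n\Bigr\}
\le\exp\bigl(-2n^{-2}2^{n'R'}\bigr).
\]
For large $n$ this is smaller than $N^{-2}$. Hence some fixed family of maps has
collision probability $o(1)$ for all pairs, and the error vanishes.

\paragraph*{Security Analysis}

The law of the observation before the tag is sent does not depend on the
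identity. In cases (a) and (d), the tag is a function of the history before the
coins. By $(\ast)$, $\hat T$ is therefore within $o(1)$ of being uniform and
independent of that observation, uniformly in $i$. The tag transmission starts
at a frame boundary, and all later inputs are determined by $\hat T$.
By~\eqref{eq:marg}, the law of the remaining observation given the history
depends only on $\hat T$. The leakage is thus $o(1)$. In case (b), this law does
not depend on the codeword at all, and the leakage is zero.

All inputs lie in $\mathcal X_D$, so the sensing constraint holds. Together with
the upper bounds~\eqref{eq:AD}, this proves parts (a) and (b) of
Theorem~\ref{thm:id} and the first claim of (d).

\section{Converse Part of Theorems~\ref{thm:key} and~\ref{thm:id}}\label{sec:conv}

Let $U$ be $U^d$ or $U^r$, according to the encoder, and fix $\epsilon>0$. We
construct a wiretapper who can confine $Y^n$ to a list of $2^{n(U+4\epsilon)}$
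sequences.

\paragraph*{Choice of the Coupling}

For a coupling $Q$ and a channel $G(y|z)$, put
\[
\Gamma_x(Q,G)=\sum_{s,y,z}P_S(s)\,Q(y,z|x,s)\log\frac{Q(y,z|x,s)}{V_S(z|x,s)\,G(y|z)}\ \ge0 .
\]
Then $U(P)=\min_{Q,G}\sum_xP(x)\Gamma_x(Q,G)$. Replacing $G$ by
$(1-\gamma|\mathcal Y|)G+\gamma$ raises $\Gamma_x$ by at most
$-\log(1-\gamma|\mathcal Y|)$. Choose $\gamma>0$ so that this is at most
$\epsilon$. On the compact convex set of pairs $(Q,G)$ with all entries of $G$
at least $\gamma$, each $\Gamma_x$ is continuous and jointly convex. We obtain a
coupling $Q$ and channels $G_x\ge\gamma$ with
\[
\Gamma_x:=\Gamma_x(Q,G_x)\le U+\epsilon\qquad\text{for all }x\in\mathcal X_D .
\]
In the deterministic case, we minimize separately for each $x$, which even gives
$\Gamma_x\le U(x)+\epsilon$. In the randomized case, the minimax theorem gives a
solution in which $G_x$ does not depend on $x$.

\paragraph*{The Wiretapper}

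In a frame with blocks $a$ and $y$, draw $z$ from $\prod_tQ(z_t|a_t,y_t)$. For
$v\in\mathcal Y^k$, put $p(v)=\prod_tQ(v_t|a_t,z_t)$. With fresh independent
standard exponential variables $\zeta$ and $(\zeta_v)$, set
\[
\Lambda_v=\zeta\,p(v)+\zeta_v\,\ind\{v\ne y\},\qquad v\in\mathcal Y^k .
\]
By memorylessness, this is the law of i.i.d.\ standard exponentials $(\Lambda_v)$
conditioned on $y$ minimizing $\Lambda_v/p(v)$, an event of probability $p(y)$.
If $y$ is drawn from $W_S^k(\cdot|a)$, then $z$ has law $V_S^k(\cdot|a)$ and $y$
has law $p$ given $z$. So $\Lambda$ is i.i.d.\ exponential given $(a,z)$,
and~\eqref{eq:marg} holds. A shorter last frame is treated in the same way.

\paragraph*{The List}

Given the outputs of the earlier frames, define a distribution for frame $b$ by
\[
g_b(v)=\prod_tG_{x_t}(v_t|z_t).
\]
In the deterministic case, $x_t$ is the input that the encoder would send after
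those outputs and $v^{t-1}$. In the randomized case, the index is irrelevant.
Let $\theta=\gamma^k$, so that $g_b\ge\theta$. Let $\pi_b$ be the distribution
proportional to $g_b(v)/\max\{\Lambda_v,\theta\}$. The product $\pi$ of these
conditional distributions is a distribution on $\mathcal Y^n$ that is determined
by $E$.

For the true block $y$,
\[
\frac1{\pi_b(y)}\le1+\Bigl(1+\frac{\zeta\,p(y)}{g_b(y)}\Bigr)
\sum_{v\ne y}\frac{g_b(v)}{\max\{\zeta_v,\theta\}} .
\]
We have $\EE[1/\max\{\zeta_v,\theta\}]\le2+\ln(1/\theta)$. With
$c_k=3+k\ln(1/\gamma)$, the mean of the right side over the exponentials is thus
at most $c_k(1+p(y)/g_b(y))$. Define
\[
\imath_t=\log\frac{Q(Y_t|A_t,Z_t)}{G_{X_t}(Y_t|Z_t)},\qquad
F_b=\sum_{t\in\text{frame }b}(\imath_t-\Gamma_{X_t}).
\]
The sum of $\imath_t$ over frame $b$ is $\log(p(y)/g_b(y))$. Given
$(A^n,Y^n,Z^n)$, the exponentials of different frames are independent. Using
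$\log(1+2^u)\le1+\max\{u,0\}$, we get
\begin{equation}\label{eq:list}
\log\EE\Bigl[\frac1{\pi(Y^n)}\Bigm|A^n,Y^n,Z^n\Bigr]
\le\sum_{t=1}^n\Gamma_{X_t}+\sum_b\bigl(\log(2c_k)+|F_b|\bigr).
\end{equation}

The process $(A_t,Y_t,Z_t)$ is that of the encoder run over the memoryless
channel $Q$. Hence the $\imath_t-\Gamma_{X_t}$ are martingale differences. They
are bounded by a constant $c_0$ that does not depend on $k$. Given the earlier
frames, $|F_b|$ therefore has mean at most $c_0\sqrt k$. Fix $k$ so large that
\begin{equation}\label{eq:k}
\log(2c_k)+c_0\sqrt k<k\epsilon .
\end{equation}
By Azuma's inequality, the right side of~\eqref{eq:list} is at most
$n(U+3\epsilon)$ with probability $1-o(1)$. Markov's inequality then gives
$\pi(Y^n)\ge2^{-n(U+4\epsilon)}$ with probability $1-o(1)$.

At most $2^{n(U+4\epsilon)}$ sequences have such a large value of $\pi$. Their
keys form a list, determined by $E$, that contains $K$ with probability $1-o(1)$.
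An independent uniform key of rate $R>U+4\epsilon$ lies in this list with
probability $o(1)$. The leakage tends to one, which completes the proof of
Theorem~\ref{thm:key}.

\paragraph*{Zero Identification Capacity}

Let $U^d=0$, and take the channels $G_x$ from~\eqref{eq:garble}. For $\Lambda$
uniform on $[0,1]$, choose maps $\phi_x$ with
$\phi_x(z,\Lambda)\sim G_x(\cdot|z)$. By~\eqref{eq:garble}, there is a
$1$-wiretapper with observations $E_t=(Z_t,\Lambda_t)$ such that
$Y_t=\phi_{X_t}(E_t)$ for all $t$.

If $U^r=0$, we may take $\phi_x$ independent of $x$. The wiretapper then computes
$Y^n$, so a code with error $\lambda$ has leakage at least $1-2\lambda$. This
proves the rest of (d).

For (c), we may assume $|\mathcal X_D|\ge2$. Put
$\Delta=\min_{x\ne x'}\TV{V(\cdot|x)-V(\cdot|x')}>0$. Under a deterministic
strategy $f_i$, the input at time $t$ is a function $x_t^i(E^{t-1})$, and $E_t$
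has conditional law $V(\cdot|x_t^i)\otimes\Unif[0,1]$. Fix $i\ne j$, and let
$\tau$ be the first $t$ with $x_t^i\ne x_t^j$, or $\infty$ if there is none. The
event $\{\tau=t\}$ is determined by $E^{t-1}$, and the two laws of $E^{t-1}$
agree on $\{\tau\ge t\}$. In particular, $\Pr\{\tau\le n\}$ is the same under
both identities. On $\{\tau=\infty\}$, the two laws of $E$ agree and give the
same outputs. Therefore
\[
1-2\lambda\le\TV{P_{Y^n|i}-P_{Y^n|j}}\le\Pr\{\tau\le n\}.
\]
Now consider the event that $\tau\le n$ and
$V(Z_\tau|x_\tau^i)>V(Z_\tau|x_\tau^j)$. Its probability under $i$ exceeds that
under $j$ by at least $\Delta\Pr\{\tau\le n\}$. The leakage is thus at least
$\Delta(1-2\lambda)$, which proves (c).

\section{Optimal Leakage and Message Transmission}

\paragraph*{Proof of Theorem~\ref{thm:sqrt}(a)}

We apply the pointer construction a second time. Let
$\ell=\lfloor\log(n/(8k))\rfloor$ and $L=2^\ell$. Take $\ell$ basic coins as the
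pointer $J$. They occupy $o(n)$ uses, and Lemma~\ref{lem:compose} gives
$\col(J)\le2/L$ for large $n$. Take $r=L$ and slots of length $2k$, which occupy
$4kL\le n/2$ uses. By Lemma~\ref{lem:pointer}, the resulting bit $B$ has leakage
\[
\tfrac12\,\EE\bigl|\EE[B|E]\bigr|
\le\frac{\sqrt{2/L}}{2(1-\sqrt q)}+\frac{q^{L/2}}2=O(n^{-1/2}).
\]

\paragraph*{Proof of Theorem~\ref{thm:sqrt}(b)}

Let $K\in\{-1,1\}$ be the key of a deterministic code, and put $M_t=\EE[K|Y^t]$.
If $|M_0|>1/2$, the leakage exceeds $1/4$. So assume $|M_0|\le1/2$. For given
$Y^{t-1}$, let $x_t$ be the next input and write $M_t-M_{t-1}=\psi_t(Y_t)$. Then
$|\psi_t|\le2$ and $\sum_yW(y|x_t)\psi_t(y)=0$.

We define a $1$-wiretapper. Given the history, $A_t=a$, and $Y_t=y$, draw $Z_t$
from $V_S(\cdot|a)$. Independently, draw $\Lambda_t\in\{-1,1\}$ with mean
\[
\frac w2\cdot\frac{W(y|x_t)\,\psi_t(y)}{W_S(y|a)}\ \in[-1,1].
\]
For every $a$, this mean averages to zero under $W_S(\cdot|a)$. Hence
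\eqref{eq:marg} holds with $\nu_t$ uniform. Let $\mathcal F_t$ be the full
history through time $t$. Since the observations do not affect later outputs,
$M_t=\EE[K|\mathcal F_t]$. By construction,
\[
\EE[\Lambda_t\psi_t(Y_t)|\mathcal F_{t-1}]=\frac w2\,\EE[\psi_t(Y_t)^2|\mathcal F_{t-1}].
\]

The sums $\Sigma_t=\Lambda_1+\dots+\Lambda_t$ form a simple random walk. Let
$r=\lceil2\sqrt n\rceil\le3\sqrt n$. Let $\tau$ be the first time at which
$|\Sigma_t|=r$, or $n$ if there is none. Kolmogorov's inequality gives
$\Pr\{\tau<n\}\le1/4$, so $\EE M_\tau^2\ge3/4$. It follows that
\[
\EE[K\Sigma_\tau]=\sum_{t=1}^n\EE\bigl[\ind\{t\le\tau\}\Lambda_t\psi_t(Y_t)\bigr]
=\frac w2\bigl(\EE M_\tau^2-M_0^2\bigr)\ge\frac w4 .
\]
The statistic $K\Sigma_\tau/r$ is a function of $(K,E)$ with values in $[-1,1]$.
It has mean zero for an independent uniform key. The leakage is therefore at
least $w/(8r)\ge w/(24\sqrt n)$.

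\paragraph*{Proof of Theorem~\ref{thm:msg}}

Since $Z$ determines $X$, we have $U(P)=\sum_xP(x)U(x)$. Fix
$0<R<\min\{I(P,W),U(P)\}$. Take constant-composition codes of rate $R$, with type
tending to $P$ and vanishing maximal error.

Lemma~\ref{lem:entropy} holds uniformly when the input of the window is any
fixed codeword. Indeed, the two pairwise types still concentrate exponentially,
and $P_{A^m|E}(a|e)=P_{A|Z}^{\,m}(a|z)$ remains true because $z$ determines the
codeword. The proof uses nothing else. Thus Phase III extracts a key of rate $R$
from a \emph{block} that consists of a codeword followed by $O(\log n)$ basic
coins. The coins use a fixed input $x$ with $U(x)>0$.

Send a fixed number $b_0$ of such blocks. Block $1$ carries a fixed index
$\hat T_1$. Block $b+1$ carries $\hat T_{b+1}$, the modulo-two sum of the $b$th
part of the message and the key of block $b$. The receiver knows all keys, so the
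error vanishes. Let $E_b$ be the observation of block $b$. Given any history
before block $b$, the pair $(\hat T_{b+1},E_b)$ is within $o(1)$ of a uniform
index and an independent observation whose law depends only on $\hat T_b$. By
induction, the law of all indices and observations is within $b_0\cdot o(1)$ of
one that does not depend on the message. The encoder is deterministic, its
asymptotic rate is $R(1-1/b_0)$, and $b_0$ is arbitrary.

For the converse, consider randomized codes of rate $R$ with a uniform message
$M$. Let $\bar P$ be the input law averaged over time. Fano's inequality and the
usual converse for channels with feedback give $R\le I(\bar P,W)+o(1)$. Next, use
the wiretapper of Section~\ref{sec:conv} with $\Gamma_x\le U(x)+\epsilon$, and
read the inputs $x_t$ in the definition of $g_b$ from $z_t$. Inequality
\eqref{eq:list} still holds. With Jensen's inequality and~\eqref{eq:k}, it gives,
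for large $n$,
\[
H(Y^n|E)\le\EE\log\frac1{\pi(Y^n)}\le n\Bigl(\sum_x\bar P(x)U(x)+2\epsilon\Bigr).
\]
Vanishing leakage and the continuity of entropy give $H(M|E)\ge nR-o(n)$. Fano's
inequality gives $H(M|E)\le H(Y^n|E)+o(n)$. Hence
$R\le\sum_x\bar P(x)U(x)+2\epsilon+o(1)$. Letting $n\to\infty$ and then
$\epsilon\to0$ proves the theorem.

\section{Conclusion and Future Work}

Secrecy from feedback does not require knowledge of the joint noise law. Under
the marginal constraint~\eqref{eq:marg} alone, a deterministic encoder generates
key at exactly the rate of its unique information about the sensed state. Any
positive amount suffices for secure ID at the non-secure capacity. The price is
a key leakage of at least order $n^{-1/2}$ on strictly positive main channels,
whereas a known memoryless law permits exponential decay.

Several questions remain open. Theorem~\ref{thm:id} does not cover channels with
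$U^d=0$ for which (b) fails and two admissible inputs have the same averaged
laws at both receivers. We determined the transmission capacity only for
wiretappers that see the input. Our converses use the noise component $\Lambda$,
and those for rates also use long frames, so the capacities can be larger if
either is known to be limited. Finally, we do not know what replaces unique
information when the feedback is noisy.

\end{document}
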